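# A Short Proof of the Consistency of the LGQV Estimator, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Zhao estimate the pointwise Hölder exponent (PHE) of a multifractional Brownian motion (mBm) $X$ from a discrete path of $\Phi(t,X(t))$, with $\Phi$ unknown, using localized generalized quadratic variations (LGQV). We give a short, self-contained proof of their main theorem under weaker hypotheses. It compares the observed increments, path by path, with those of one fractional Brownian motion, and uses no covariance estimate for the mBm. The almost sure convergence holds as they state it. Their rate is false in general, because a square root is missing. We prove the corrected rate, and determine when the original one holds.

## 1 Introduction

Multifractional Brownian motion [4, 12] is obtained from fractional Brownian motion (fBm) by letting the Hurst parameter depend on time. We work with the harmonizable version: for $t\in[0,1]$,

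$$
X(t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{H(t)+1/2}}\,\mathrm d\widetilde W(\xi),\tag{1.1}
$$

where:

- $H:[0,1]\to(0,1)$ is deterministic. Under the smoothness assumed below, it is the PHE of $X$ on $(0,1)$.
- $\mathrm d\widetilde W$ is the Fourier transform of a real Brownian measure $\mathrm dW$. If $f\in L^2(\mathbb R)$ and $f(-\xi)=\overline{f(\xi)}$, then $\int f\,\mathrm d\widetilde W$ is a real centered Gaussian variable, and we call $f$ its *kernel*. We normalize its variance to be $\int|f|^2$. Other normalizations only rescale $X$.

Peng and Zhao [14] model stock prices by an unknown function of $t$ and $X(t)$. Their main result, Theorem 4.2 of [14], gives a rate of convergence for an LGQV estimator of $H(t_0)$ and shows that it converges almost surely. Its proof uses two propositions, six lemmas, two corollaries and a cited modulus of continuity for the mBm. Most of the work is an expansion of the covariances of the mBm's increments.

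The contributions of this paper are the following.

1. We prove the theorem, with its rate corrected, from two elementary lemmas, Taylor's formula and the triangle inequality (Section 7).
2. We weaken the conditions on the function and on the neighborhood radius (Sections 2, 4 and 5).
3. We show that the correction is necessary. For every non-increasing radius allowed in [14], among others, we decide whether the original rate holds (Proposition 4.2).

Sections 2 and 3 give the model and the estimator, Section 4 the results, and Section 5 their consequences for the choice of radius. Section 6 concludes, and Section 7 contains the whole proof of the main theorem. The Appendix serves only to prove item 3.

## 2 A general class of multifractional processes

We first recall the work on which this paper builds.

Istas and Lang [8] used generalized quadratic variations to estimate the Hölder index of a Gaussian process. Benassi, Cohen and Istas [3] and Coeurjolly [5] localized them to treat the mBm. Bardet and Surgailis [2] proved consistency and central limit theorems for a class of multifractional Gaussian processes, and Dang [7] studied negative power variations. In the multifractional setting these proofs rest on estimates of the covariances between increments. Such estimates are delicate: see [2, Remark 2]. Hidden mBms are treated in Peng's thesis [13], from which [14] takes two lemmas, and by wavelets in Jin, Peng and Schellhorn [10]. We know of no proof of the theorem of [14] other than the original one.

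Several of our ingredients come from earlier papers. Ayache and Hamonier [1] avoid covariance estimates, for a multifractional stable motion, by replacing its increments with simpler variables up to negligible remainders. Cont and Das [6, Section 7] use the triangle inequality to carry bounds on power variations through perturbations of a path. The Taylor expansion of $\Phi$ and the coupling with an fBm driven by the same noise both appear in [14], where the coupling is used to compare variances. Our simplification is to apply that coupling to the whole vector of observed increments. The only dependence left to control is then that of a stationary sequence.

The model is

$$
Z(t)=\Phi(t,X(t)),\qquad t\in[0,1].\tag{2.1}
$$

We fix $t_0\in(0,1)$, write $h=H(t_0)$, and assume:

- $H\in C^2([0,1])$, with values in $(0,1)$.
- $\Phi\in C^2(\mathbb R_+\times\mathbb R)$ is deterministic, and $\lambda:=\partial_y\Phi(t_0,X(t_0))\neq0$ almost surely.

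In [14] it is assumed that $0<c_1\le|\partial_y\Phi|\le c_2$ almost everywhere. By continuity, this implies $\lambda\ne0$. Our assumption also admits $\Phi(x,y)=y^2$ and $\Phi(x,y)=e^y$, which are used in the simulations of [14].

## 3 LGQV estimation of the PHE

The notation follows [14].

- The filter $a=(a_0,\dots,a_p)\neq0$ is real and has at least two vanishing moments:
$$
\sum_{k=0}^pa_k=\sum_{k=0}^pka_k=0.\tag{3.1}
$$
- The generalized increments of a process $Y$ are $\Delta_aY_{j,n}=\sum_{k=0}^pa_kY\big(\frac{j+k}n\big)$.
- The radius $v(n)\in[1/n,1]$, defined for $n\ge p+1$, satisfies $nv(n)\to\infty$. It determines the neighborhood
$$
\nu_n=\big\{j\in\{0,\dots,n-p-1\}:\ |j/n-t_0|\le v(n)\big\}.
$$
- The localized variation is $V_n=\sum_{j\in\nu_n}(\Delta_aZ_{j,n})^2$, and the estimator is
$$
\widehat H_{n,t_0}=\frac12\Big(1+\log_2\frac{v(2n)}{v(n)}+\log_2\frac{V_n}{V_{2n}}\Big).\tag{3.2}
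$$
We set $\widehat H_{n,t_0}=0$ if $V_nV_{2n}=0$.

## 4 Estimation of the PHE

For positive numbers $u_n$, we write $U_n=\mathcal O_{a.s.}(u_n)$ if $\sup_n|U_n|/u_n<\infty$ almost surely, and $U_n=\mathcal O_{\mathbb P}(u_n)$ if the sequence $U_n/u_n$ is tight. We will use the following immediate fact:

$$
\text{if }\mathbb P(U_n\neq0)\to0,\text{ then }U_n=\mathcal O_{\mathbb P}(u_n)\text{ for every positive sequence }u_n.\tag{4.1}
$$

The conditions of [14, Theorem 4.2] are

- **(i)** $\sum_{l=0}^4v(n)^ln^{(l-2)h}(\log n)^{2-l/2}\to0$, which is required there at every $t_0$;
- **(ii)** $\sum_n(nv(n))^{-2}<\infty$.

That theorem asserts almost sure convergence under (i) and (ii). Under (i) alone it asserts

$$
\widehat H_{n,t_0}-h=\mathcal O_{a.s.}(\alpha_n)+\mathcal O_{\mathbb P}(\beta_n),\tag{4.2}
$$

where

$$
\alpha_n=\Big(\sum_{l=0}^4v(n)^ln^{(l-2)h}(\log n)^{2-l/2}\Big)^{1/2}+v(n)^h|\log v(n)|^{1/2},\qquad
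\beta_n=v(n)\log n+\frac1{nv(n)}.
$$

To state our main result, put

$$
b_n=v(n)^h\sqrt{\log n}+n^{-h}\log n,\qquad m_n=n\min\{v(n),v(2n)\}.
$$

**Theorem 4.1.** *Consider the following conditions on $v(n)$.*

- **(i′)** *$v(n)=\mathcal O(n^{-\delta})$ for some $\delta>0$.*
- **(ii′)** *$\sum_n(nv(n))^{-r}<\infty$ for some integer $r\ge1$.*

***(1)*** *Under (i′),*
$$
\widehat H_{n,t_0}-H(t_0)=\mathcal O_{a.s.}(b_n+b_{2n})+\mathcal O_{\mathbb P}\big(m_n^{-1/2}\big).\tag{4.3}
$$

***(2)*** *Under (i′) and (ii′), $\widehat H_{n,t_0}\to H(t_0)$ almost surely.*

This compares with [14, Theorem 4.2] as follows.

1. The term $l=4$ in (i) gives (i′) with $\delta=h/2$, and (ii) is (ii′) with $r=2$. So part (2) contains the original almost sure statement.
2. Under (i′) we have $\log n=\mathcal O(|\log v(n)|)$, so $b_n=\mathcal O(\alpha_n)$. The terms $l=1,\dots,4$ of $\alpha_n$ and the term $v(n)\log n$ of $\beta_n$ are not needed.
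3. The estimator uses both $v(n)$ and $v(2n)$, and the hypotheses do not relate them, so (4.3) involves both. The distinction disappears when $v(2n)\asymp v(n)$.
4. The term $(nv(n))^{-1}$ has become $(nv(n))^{-1/2}$. The proof of Lemma 8.6 of [14] obtains a tail bound $c\eta^{-4}(nv(n))^{-2}$ at level $\eta$ and reads it as $\mathcal O_{\mathbb P}((nv(n))^{-2})$. That bound gives only $\mathcal O_{\mathbb P}((nv(n))^{-1/2})$. The square root is also the normalization in the central limit theorem [2, Theorem 3].

No other argument could avoid the last change, as the next result shows.

**Proposition 4.2.** *Assume (i) and $v(2n)=\mathcal O(v(n))$. Then (4.2) holds if and only if $\alpha_n\sqrt{m_n}\to\infty$. When it holds, it is a consequence of (4.3).*

Thus, for these radii, Theorem 4.1 yields the original rate in every case where that rate is true. When $v(2n)/v(n)$ is unbounded, Theorem 4.1 still applies, but we do not characterize (4.2).

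## 5 Selection of the neighborhood radius

Let $v(n)=n^{-\gamma}$. At the point $t_0$, conditions (i) and (ii) require $h/2<\gamma<1/2$. Theorem 4.1 gives almost sure convergence for every $\gamma\in(0,1)$.

For $h/2<\gamma<1$ we have $\alpha_n\asymp n^{h-2\gamma}+n^{-\gamma h}\sqrt{\log n}$ and $m_n\asymp n^{1-\gamma}$. By Proposition 4.2, the rate (4.2) fails exactly when

$$
\gamma>\frac1{1+2h}\quad\text{and}\quad\gamma\ge\frac{1+2h}5.
$$

For example, take $H\equiv1/2$, $\Phi(x,y)=y$ and $\gamma=3/4$. Then (4.2) would give an error $\mathcal O_{\mathbb P}(n^{-1/4})$, whereas Proposition 7.3 and Lemma 8.1 show that its exact order is $n^{-1/8}$. Adding (ii) does not repair (4.2), as $H\equiv2/3$ and $\gamma=0.48$ show.

The simulations in [14] use $v(n)=n^{-1/2}(\log n)^{-2/3}$. This radius violates (ii), but it satisfies (i′), and (ii′) with $r=3$. So Theorem 4.1 proves almost sure convergence for the estimator implemented there.

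## 6 Conclusion

Up to an explicit pathwise error, the LGQV estimator computed from $\Phi(t,X(t))$ equals the one computed from an fBm with parameter $H(t_0)$. Both parts of the theorem then follow from one moment bound for that fBm. The same comparison identifies the size of the random fluctuations, and so determines when the rate stated in [14] is valid.

## 7 Proof of Theorem 4.1

Assume (i′) and write $v=v(n)$. Let $\|\cdot\|_2$ be the norm of $L^2(\Omega)$. The letters $C,c$ denote positive constants, and $K$ denotes an almost surely finite random variable. They may change from line to line, but do not depend on $n,j,k,s,t,\xi$.

We take $n$ large. Then $|\#\nu_n-2nv|\le1$, and all the times $(j+k)/n$ with $j\in\nu_n$ and $0\le k\le p$ lie in $I_n=[t_0-2v,\,t_0+2v]\subset(0,1)$.

Freeze the exponent in (1.1), keeping the same noise:

$$
B(t)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{h+1/2}}\,\mathrm d\widetilde W(\xi),\qquad t\in\mathbb R.
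$$

Put $A(\xi)=\sum_ka_ke^{ik\xi}$. By (3.1), $|A(\xi)|\le C\min\{1,\xi^2\}$. Define

$$
\sigma^2=\int_{\mathbb R}\frac{|A(\xi)|^2}{|\xi|^{2h+1}}\,\mathrm d\xi\in(0,\infty),\qquad
g_{j,n}=n^h\Delta_aB_{j,n},\qquad
S_n=\frac1{2nv\sigma^2}\sum_{j\in\nu_n}g_{j,n}^2 .
$$

The first lemma concerns only the fBm. It uses the classical bound on the eigenvalues of a Toeplitz matrix by its spectral density.

**Lemma 7.1.** *The covariance matrix of $(g_{j,n})_{j\in\nu_n}$ has diagonal entries $\sigma^2$ and eigenvalues at most $C$. For each integer $r\ge1$,*
$$
\mathbb E(S_n-1)^{2r}\le C_r(nv)^{-r}.
$$

**Proof.** The kernel of $g_{j,n}$ is $n^he^{ij\xi/n}A(\xi/n)|\xi|^{-h-1/2}$. Rescaling $\xi$ gives $\mathbb Eg_{j,n}^2=\sigma^2$ and, for real $x_j$,

$$
\Big\|\sum_jx_jg_{j,n}\Big\|_2^2=\int_{-\pi}^{\pi}\Big|\sum_jx_je^{ij\xi}\Big|^2\sum_{l\in\mathbb Z}\frac{|A(\xi)|^2}{|\xi+2\pi l|^{2h+1}}\,\mathrm d\xi\le C\sum_jx_j^2 .
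$$

The inequality holds by Parseval's identity, because the sum over $l$ is bounded on $[-\pi,\pi]$.

Diagonalizing the covariance matrix, we can write

$$
S_n-\mathbb ES_n=\frac1{2nv\sigma^2}\sum_{l=1}^{\#\nu_n}\mu_l(\zeta_l^2-1),
$$

with $0\le\mu_l\le C$ and independent standard Gaussian variables $\zeta_l$. Expand the $2r$-th power of the sum. A term has zero mean if some index occurs only once, and at most $C_r(\#\nu_n)^r$ other terms remain, each with bounded mean. Hence $\mathbb E(S_n-\mathbb ES_n)^{2r}\le C_r(nv)^{-r}$. Finally, $|\mathbb ES_n-1|\le1/(2nv)$. $\square$

The second lemma is all that we need about the mBm.

**Lemma 7.2.** *Let $R=X-B$. For $s,t\in I_n$ and $j\in\nu_n$,*
$$
\|X(t)-X(s)\|_2\le C\big(|t-s|+n^{-1}\big)^h,\qquad \|\Delta_aR_{j,n}\|_2\le Cn^{-h}v^h.
$$

**Proof.** Fix $\varepsilon>0$ smaller than $h$, $1-h$ and $\delta(1-h)$. By (i′), $vn^\varepsilon\le Cv^h$. Put

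$$
w_t(\xi)=|\xi|^{-H(t)-1/2}-|\xi|^{-h-1/2},\qquad M(\xi)=|\xi|^{-h-1/2}\big(|\xi|^\varepsilon+|\xi|^{-\varepsilon}\big).
$$

For large $n$ we have $|H-h|\le\varepsilon/2$ on $I_n$. Differentiating $|\xi|^{-H(t)-1/2}$ once or twice in $t$ multiplies it by a factor of size at most $C(1+\log^2|\xi|)$. Since also $w_{t_0}=0$, we get on $I_n$

$$
|\partial_tw_t|+|\partial_t^2w_t|\le CM,\qquad |w_t|\le CvM.\tag{7.1}
$$

By rescaling $\xi$, the function $(e^{iu\xi}-1)M(\xi)$ has $L^2(\mathbb R)$ norm at most $C|u|^{h-\varepsilon}$ for $|u|\le1$.

Now split the kernel of $R(t)$ as

$$
(e^{it\xi}-e^{is\xi})\,w_t(\xi)+(e^{is\xi}-1)\,w_t(\xi).\tag{7.2}
$$

The first term has norm at most $Cv|t-s|^{h-\varepsilon}\le Cv^h(|t-s|+n^{-1})^h$. In the second term, $t$ enters only through the smooth factor $w_t$.

For $R(t)-R(s)$, the second term contributes $(e^{is\xi}-1)(w_t-w_s)$, which has norm at most $C|t-s|$ by (7.1). Since $\|B(t)-B(s)\|_2=C|t-s|^h$, the first inequality follows.

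For $\Delta_aR_{j,n}$, take $s=j/n$ and $t=s+k/n$ in (7.2), and sum against $a_k$. Taylor's formula, (3.1) and (7.1) give $|\sum_ka_kw_{s+k/n}|\le Cn^{-2}M$. Therefore $\|\Delta_aR_{j,n}\|_2\le C(n^{-h}v^h+n^{-2})$. This proves the second inequality, as $v\ge1/n$. $\square$

We can now compare the estimator with its fBm counterpart.

**Proposition 7.3.** *There is an almost surely finite random integer $n_0$ such that, on the event $\Omega_n=\{n\ge n_0\text{ and }S_n,S_{2n}\in[\frac12,2]\}$,*
$$
\Big|\widehat H_{n,t_0}-h-\frac12\log_2\frac{S_n}{S_{2n}}\Big|\le K(b_n+b_{2n}).\tag{7.3}
$$

**Proof.** A centered Gaussian variable $G$ satisfies $\mathbb P(|G|>3\|G\|_2\sqrt{\log n})\le2n^{-9/2}$. Apply this to the $\mathcal O(n)$ variables below. By Lemma 7.2 and the Borel–Cantelli lemma, almost surely, for all large $n$, all $j\in\nu_n$ and $0\le k\le p$,

$$
\begin{aligned}
\big|X(\tfrac{j+k}n)-X(\tfrac jn)\big|&\le Cn^{-h}\sqrt{\log n},\\
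\big|X(\tfrac jn)-X(t_0)\big|&\le Cv^h\sqrt{\log n},\\
n^h|\Delta_aR_{j,n}|&\le Cv^h\sqrt{\log n}.
\end{aligned}\tag{7.4}
$$

In particular, the points $(t,X(t))$ involved eventually lie in $[t_0/2,1]\times[X(t_0)-1,X(t_0)+1]$. On this rectangle the first and second derivatives of $\Phi$ are bounded by some $K$.

Let $\lambda_j=\partial_y\Phi(\frac jn,X(\frac jn))$, and expand $\Phi$ at the point $(\frac jn,X(\frac jn))$. By (3.1), the filter removes the constant term and the term linear in time. So (7.4) gives

$$
|\Delta_aZ_{j,n}-\lambda_j\Delta_aX_{j,n}|\le Kn^{-2h}\log n,\qquad|\lambda_j-\lambda|\le Kb_n .
$$

Since $n^h\Delta_aX_{j,n}=g_{j,n}+n^h\Delta_aR_{j,n}$, it follows that

$$
|n^h\Delta_aZ_{j,n}-\lambda g_{j,n}|\le Kb_n(1+|g_{j,n}|),\qquad j\in\nu_n.
$$

Put $L_n=n^{2h}V_n/(2nv\sigma^2\lambda^2)$. The triangle inequality for the Euclidean norm on $\mathbb R^{\nu_n}$ yields

$$
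\big|\sqrt{L_n}-\sqrt{S_n}\big|\le Kb_n\big(1+\sqrt{S_n}\big).
$$

As $b_n\to0$, for all large $n$ with $S_n\in[\frac12,2]$ we get $L_n>0$ and $|\log_2(L_n/S_n)|\le Kb_n$. The same holds with $2n$ in place of $n$. By (3.2), $\widehat H_{n,t_0}-h=\frac12\log_2(L_n/L_{2n})$, and (7.3) follows. $\square$

**Proof of Theorem 4.1.** (1) By Lemma 7.1 with $r=1$, both $S_n-1$ and $S_{2n}-1$ are $\mathcal O_{\mathbb P}(m_n^{-1/2})$. In particular $\mathbb P(\Omega_n)\to1$. Write

$$
\widehat H_{n,t_0}-h=\mathbf 1_{\Omega_n}\Big(\widehat H_{n,t_0}-h-\frac12\log_2\frac{S_n}{S_{2n}}\Big)+\frac12\mathbf 1_{\Omega_n}\log_2\frac{S_n}{S_{2n}}+\mathbf 1_{\Omega_n^c}\big(\widehat H_{n,t_0}-h\big).
$$

The first term is $\mathcal O_{a.s.}(b_n+b_{2n})$ by (7.3). The second is $\mathcal O_{\mathbb P}(m_n^{-1/2})$ because $\log_2$ is Lipschitz on $[\frac12,2]$. So is the third, by (4.1).

(2) By Lemma 7.1 and (ii′), the series $\sum_n(S_n-1)^{2r}$ has finite expectation, so $S_n\to1$ almost surely. Hence $\Omega_n$ almost surely occurs for all large $n$, and (7.3) gives $\widehat H_{n,t_0}\to h$. $\square$

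## 8 Appendix

Nothing in this section is used in the proof of Theorem 4.1. We keep the notation of Section 7, and put $T_n=S_n-S_{2n}$ and $\tau_n^2=\operatorname{Var}(T_n)$.

### 8.1 The size of the fluctuations

The limit below is an instance of a known property of Wiener chaos (compare [11]). We include a direct proof.

**Lemma 8.1.** *Under (i′), $\tau_n\asymp m_n^{-1/2}$. Moreover, for every event $E$ of positive probability, $T_n/\tau_n$ converges in law to $\mathcal N(0,1)$ under $\mathbb P(\,\cdot\mid E)$.*

**Proof.** *The variance.* The upper bound follows from Lemma 7.1. For the lower bound, condition on $\mathcal F_n=\sigma(B(l/n):l\in\mathbb Z)$, which determines $S_n$. Write $g_{j,2n}=\bar g_j+e_j$, with $\bar g_j=\mathbb E(g_{j,2n}\mid\mathcal F_n)$. The vector $(e_j)$ is centered, Gaussian and independent of $\mathcal F_n$. Its odd moments vanish, and $\operatorname{Cov}(e_j^2,e_k^2)=2(\mathbb Ee_je_k)^2$. Therefore, summing over $j\in\nu_{2n}$,

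$$
\operatorname{Var}\Big(\sum_jg_{j,2n}^2\,\Big|\,\mathcal F_n\Big)\ge\operatorname{Var}\Big(\sum_je_j^2\Big)\ge2\sum_j\|e_j\|_2^4 .
$$

After rescaling the kernels by $2n$, the number $\|e_j\|_2$ is the distance in $L^2(|\xi|^{-2h-1}\mathrm d\xi)$ from $e^{ij\xi}A(\xi)$ to the span of the functions $e^{2il\xi}-1$, $l\in\mathbb Z$. It is therefore at least the distance $d_j$ from $e^{ij\xi}A(\xi)$ to the closed subspace of $\pi$-periodic functions.

Multiplication by $e^{2i\xi}$ is an isometry mapping this subspace onto itself, so $d_{j+2}=d_j$. If $d_0=d_1=0$, then both $A(\xi)$ and $e^{i\xi}A(\xi)$ are $\pi$-periodic. This forces $A=0$, which is excluded. Hence $\sum_j\|e_j\|_2^4\ge c\,nv(2n)$, and

$$
\tau_n^2\ge\mathbb E\operatorname{Var}(S_{2n}\mid\mathcal F_n)\ge\frac c{nv(2n)} .
$$

By Lemma 7.1 it follows that $\operatorname{Var}(S_{2n})\le C\tau_n^2$, and so $\operatorname{Var}(S_n)\le C\tau_n^2$. On the other hand, keeping only the diagonal covariances gives $\operatorname{Var}(S_n)\ge c/(nv(n))$. Thus $\tau_n^2\ge c/m_n$.

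*The limit.* Express $S_n$ and $S_{2n}$ as quadratic forms in one finite orthonormal family of Wiener integrals. By Lemma 7.1, both forms have operator norm at most $C/m_n$. Diagonalizing their difference gives

$$
Y_n:=\frac{T_n-\mathbb ET_n}{\tau_n}=\sum_l\theta_l(\zeta_l^2-1),\qquad\sum_l\theta_l^2=\frac12,\qquad\max_l|\theta_l|\le Cm_n^{-1/2}\to0,
$$

where the $\zeta_l$ are orthonormal Wiener integrals.

Fix a real Wiener integral $G$. Write $G=\sum_lx_l\zeta_l+G'$, with $G'$ independent of the $\zeta_l$, so that $\sum_lx_l^2\le\|G\|_2^2$. For $u\in\mathbb R$,

$$
\mathbb Ee^{iuY_n+iG}=\mathbb Ee^{iG'}\prod_l\frac{e^{-iu\theta_l}}{\sqrt{1-2iu\theta_l}}\exp\Big(-\frac{x_l^2}{2(1-2iu\theta_l)}\Big)\longrightarrow e^{-u^2/2}\,\mathbb Ee^{iG}.
$$

The variables $e^{iG}$ span a dense subspace of $L^2(\sigma(W))$, a standard fact (see [9]). So we may replace $e^{iG}$ by $\mathbb P(E\mid W)$, and obtain $\mathbb E(e^{iuY_n}\mid E)\to e^{-u^2/2}$. Since $\mathbb ET_n=\mathcal O(1/m_n)=o(\tau_n)$, the lemma follows. $\square$

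### 8.2 Proof of Proposition 4.2

The hypotheses give (i′) and $b_n+b_{2n}=\mathcal O(\alpha_n)$.

Suppose that $\alpha_n\sqrt{m_n}\to\infty$, and let $U_n$ be the $\mathcal O_{\mathbb P}(m_n^{-1/2})$ term in (4.3). Then $\mathbb P(|U_n|>\alpha_n)\to0$. The part $U_n\mathbf 1_{\{|U_n|\le\alpha_n\}}$ is $\mathcal O_{a.s.}(\alpha_n)$, and the remaining part is $\mathcal O_{\mathbb P}(\beta_n)$ by (4.1). This proves (4.2).

Conversely, suppose that (4.2) holds and that $\alpha_n\sqrt{m_n}$ is bounded along a subsequence, to which we now restrict. By Lemma 8.1, $\alpha_n=\mathcal O(\tau_n)$. Also $\beta_n=o(\tau_n)$, because $v(n)\log n=o(\alpha_n)$ and $1/(nv(n))\le1/m_n$.

On $\Omega_n$ we have $|T_n|\le C|\log_2(S_n/S_{2n})|$. Since $\mathbb P(\Omega_n)\to1$, (7.3) and (4.2) give

$$
|T_n|/\tau_n\le K+o_{\mathbb P}(1).
$$

Choose a number $x>0$ such that $E=\{K\le x\}$ has positive probability. Then $\mathbb P(|T_n|/\tau_n>x+1\mid E)\to0$, which contradicts Lemma 8.1. $\square$
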